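# R-linear convergence of a projection method for smooth convex optimization with singular solution beyond the local error bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Gan proved that a spectral projected gradient method converges R-linearly for a convex function with Lipschitz gradient, under a local error bound and a parameter restriction. We keep their projection step and change the trial point. Function values and gradient norms then converge R-linearly per gradient evaluation, with no error bound or growth condition. The iterates converge R-linearly under a Hölderian error bound of any order.

The method uses the Lipschitz constant $L$ and a threshold $\mu\le L$. Suppose that adding an unknown convex quadratic with Hessian trace at most $q\mu$ makes the objective $\mu$-strongly convex on a sublevel set above the optimal value. Then the cost per digit is eventually polynomial in $q$ and $L/\mu$ and independent of the dimension, and only $O(q+1)$ vectors are stored. For a $C^2$ objective with bounded solution set and small enough $\mu$, one can take $q$ to be twice the corank of the Hessian at a solution.

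For the original method under the local error bound, we remove the parameter restriction and obtain the optimal order of dependence on the error bound constant.

*Keywords:* Convex optimization, spectral projected gradient, singular solution, error bound, R-linear convergence.

*MSC:* 65K05, 90C25.

## 1. Introduction

We study the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

where $f$ is convex, $\nabla f$ is $L$-Lipschitz, and the solution set $S$ is nonempty. The optimal value is denoted by $f^*$. The Hessian may be singular on $S$, or may fail to exist.

The spectral gradient method of Barzilai and Borwein [1] scales the negative gradient by a secant estimate of the inverse curvature. Dai and Liao [2] proved that it converges R-linearly on strictly convex quadratics. Yang and Yuan [14] recently determined its sharp worst-case rate in the nonsingular case.

To treat singular solutions, Yu and Gan [15] followed Zhang and Zhou [16] in combining a spectral step with the hyperplane projection of Solodov and Svaiter. Their main result [15, Theorem 3.3] gives R-linear convergence to a point $x^*\in S$ under the local error bound

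$$c_1\operatorname{dist}(x,S)\le\|\nabla f(x)\|\quad\text{for }x\text{ near }x^*. \tag{1.2}$$

Their proof also needs the restriction $r\ge(L+\sigma)(1+\eta)$ on the parameters, and they ask how to weaken it. Later projection methods for monotone equations, such as [9], likewise obtain linear rates from (1.2).

Condition (1.2) already fails for $x_1^2+x_2^4$. The closest results we know that give fast rates without it are of three kinds.

Cutting-plane methods [8, 10] reduce the value of every convex function linearly, but their rate deteriorates with $n$, and their standard forms store $n\times n$ matrices.

Davis, Drusvyatskiy and Jiang [4] obtain local complexity $O(\log^2(1/\varepsilon))$ by mixing short gradient steps with Polyak steps; see also [3]. They do not need convexity, but they need higher smoothness and fourth-order growth.

Gladin, Alkousa and Gasnikov [7] treat functions that are smooth and strongly convex in all but a small, known block of variables. They run a fast gradient method inside a cutting-plane method. The cost is nearly linear in the block size, but the nesting multiplies two logarithms of the accuracy, so the bound is not R-linear.

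The method proposed here has the following properties.

- It uses only gradients and the constant $L$, and its iterates converge to a solution from every starting point.
- Function values and gradient norms converge R-linearly per gradient evaluation, without any error bound. The iterates do so under a Hölderian error bound of any order.
- The asymptotic rate and storage depend on a measure $q$ of the degeneracy (Assumption (A4)) in place of $n$. The degenerate directions need not be known, and $f$ may be arbitrarily flat along them.

The idea is to use a proximal term that penalizes only the offset from a low-dimensional affine plane. The plane is refitted whenever the accuracy changes by a constant factor. Either the refit is small, or it reveals a new direction of low curvature. Every inner problem therefore needs only a fixed relative accuracy, which removes the second logarithm.

Several ingredients are classical. The outer step is the hybrid projection-proximal step of [13]. Fitting a plane through points of a valley extends the ravine idea of Gelfand and Tsetlin [6]. Shallow-cut rounding comes from [8, 10], and separating slow directions is familiar from deflated conjugate gradients [12].

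Section 2 states the algorithm and proves global convergence. Section 3 proves the rates. Section 4 gives examples, including one showing that the original method has to be changed. Section 5 concludes.

## 2. Algorithm and global convergence

**Assumptions**

(A1) The function $f$ is convex and differentiable, and $S\neq\emptyset$.

(A2) The gradient $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$.

These hold throughout. Both algorithms below pass from a trial point $z_k$ to the next iterate by

$$x_{k+1}=x_k-\zeta_k\nabla f(z_k),\qquad \zeta_k=\frac{\langle\nabla f(z_k),x_k-z_k\rangle}{\|\nabla f(z_k)\|^2}. \tag{2.1}$$

They stop if $\nabla f$ vanishes at $x_k$ or $z_k$, and we analyze infinite runs. The first algorithm is that of [15]. We start it with $\theta_1=1/r$ in place of $1$, so that our estimates also cover the first iteration.

**Algorithm 2.1** (Yu and Gan).

Step 0: Choose $x_1$, $\beta,\eta\in(0,1)$ and $\sigma,r>0$. Set $\theta_1=1/r$ and $k=1$.

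Step 1: Choose $d_k$ with $\|d_k+\theta_k\nabla f(x_k)\|\le\eta\theta_k\|\nabla f(x_k)\|$.

Step 2: Set $z_k=x_k+\alpha d_k$, where $\alpha$ is the largest of $1,\beta,\beta^2,\dots$ with $-\langle\nabla f(x_k+\alpha d_k),d_k\rangle\ge\sigma\alpha\|d_k\|^2$.

Step 3: Apply (2.1). With $s_k=x_{k+1}-x_k$, set
$$\theta_{k+1}=\frac{\|s_k\|^2}{\langle s_k,\nabla f(x_{k+1})-\nabla f(x_k)+rs_k\rangle}.$$
Increase $k$ and return to Step 1.

The new method is as follows.

**Algorithm 2.2.**

Step 0: Choose $x_1$ and $\mu\in(0,L]$. Set $z_0=x_1$ and $k=1$.

Step 1: Put $\lambda=\lambda_k=2^{-(5/4)^k}L$ and $F=f+\frac\lambda2\|\cdot-x_k\|^2$. Let $\bar z$ be whichever of $x_k,z_{k-1}$ gives the smaller $\|\nabla F\|$, and put $G=\|\nabla F(\bar z)\|$.

Step 2: Use Procedure 2.3 to find $z_k$ with

$$\|\nabla F(z_k)\|\le\frac{\lambda^2G}{6L^2}. \tag{2.2}$$

Step 3: Apply (2.1), increase $k$ and return to Step 1.

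The function $F$ is $\lambda$-strongly convex with $2L$-Lipschitz gradient. The procedure needs some notation.

*Levels.* Let $\tau_j=4^{-j}L$, and let $j^*$ be the first index with $\tau_j\le\lambda$. Put $\varepsilon_0=G^2/\lambda$. Set $\varepsilon_{j+1}=2\varepsilon_j$ for $j<j^*$ and $\varepsilon_{j+1}=\varepsilon_j/4$ for $j\ge j^*$. The largest level is

$$\bar\varepsilon=2^{j^*}\varepsilon_0\le2(L/\lambda)^{1/2}\varepsilon_0. \tag{2.3}$$

*Constants.* For a subspace $U$ with orthonormal basis $b_1,\dots,b_m$ and orthogonal projector $P$, put

$$M=m+1,\quad K=10^4M,\quad \Lambda=9M^{3/2}K,\quad \nu=\frac{\mu M}{16K\Lambda^4},\quad \omega_j^2=\frac{16K\Lambda^2\varepsilon_j}{\mu}.$$

Then $\nu\le L$ and

$$\nu\Lambda^2\omega_j^2=M\varepsilon_j. \tag{2.4}$$

*Frames.* A point $c\in U$ and an invertible linear map $B:U\to U$ describe the ellipsoid $\{c+B\xi:\xi\in U,\ \|\xi\|\le1\}$. Its *nodes* are $u_0=c$ and $u_i=c+Bb_i/(4M)$. A *frame* consists of $(c,B)$ and points $v_0,\dots,v_m\in\mathbb R^n$ with $Pv_i=u_i$.

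Given a frame, each $y\in\mathbb R^n$ has a unique representation

$$y=\sum_{i=0}^m a_i(y)v_i+w(y),\qquad \sum_{i=0}^m a_i(y)=1,\qquad w(y)\in U^\perp.$$

The maps $a_i$ and $w$ are affine, and $w(y)$ is the offset of $y$ from the plane through the $v_i$. Define the linear map $J:U\to\mathbb R^n$ by $J(u_i-u_0)=v_i-v_0$, so that $y=v_0+JP(y-v_0)+w(y)$.

Put $\xi(y)=B^{-1}(Py-c)$. Since $a_i(y)=4M\langle\xi(y),b_i\rangle$ for $i\ge1$,

$$\|\xi(y)\|\le K\quad\Longrightarrow\quad\sum_{i=0}^m|a_i(y)|\le1+8M^{3/2}K\le\Lambda. \tag{2.5}$$

Primes denote the same objects for a second frame.

**Procedure 2.3.**

Step 0: If $G=0$, return $\bar z$. Otherwise set $U=\{0\}$.

Step 1 (new pass): Set $j=0$. Take the frame $c=P\bar z$, $B=(\varepsilon_0/L)^{1/2}I$, $v_i=\bar z+u_i-c$.

Step 2 (new level): Using the current frame, define
$$T_j(y)=\big(\sqrt\nu\,w(y),\ \sqrt{\tau_j}\,P(y-\bar z)\big),\qquad \Phi_j=F+\tfrac12\|T_j\|^2.$$
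Set $(c',B')=(c,KB)$.

Step 3: For each node $u_i'$ of $(c',B')$, apply a *slice solver* to $\Phi_j$ on $\{y:Py=u_i'\}$. Start at the point where $w=0$, and stop at a point $v_i'$ with

$$\|(I-P)\nabla\Phi_j(v_i')\|\le\nu\|w(v_i')\|/K. \tag{2.6}$$

Put $g_i=(JB')^T\nabla\Phi_j(v_i')$.

Step 4: If $\|g_i\|>8M\varepsilon_j$ for some $i$, replace the ellipsoid $(c',B')$ by

$$\Big\{c'+B'\xi:\ \|\xi\|^2+s(t+1)(t-s)\le1\Big\},\qquad t=\frac{\langle g_i,\xi\rangle}{\|g_i\|},\quad s=\frac1{2M}, \tag{2.7}$$

and return to Step 3.

Step 5: If $v_0'$ satisfies (2.2), return it. Otherwise, if $\|w(v_i')\|>\omega_j$ for some $i$, add the direction $w(v_i')$ to $U$ and go to Step 1. In the remaining case level $j$ is *accepted*: make the primed frame current, increase $j$ and go to Step 2.

The slice solver is either Algorithm 2.1, with $r=\sigma=L$ and fixed $\beta,\eta$, or Nesterov's method for strongly convex functions [11].

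On a slice with starting point $y^\circ$ we have $w(y)=y-y^\circ$. There $\Phi_j$ is $\nu$-strongly convex, and its gradient $R=(I-P)\nabla\Phi_j$ is $3L$-Lipschitz. Thus $\|R(y^\circ)\|\le\|R(y)\|+3L\|w(y)\|$, and (2.6) holds as soon as

$$\|R(y)\|\le\frac{\nu}{4LK}\|R(y^\circ)\|. \tag{2.8}$$

Both solvers converge, so each slice solve is finite. Its cost is bounded in Section 3.

Let $\hat y_j$ minimize $\Phi_j$, and put $\Delta_j=\Phi_j-\min\Phi_j$. Since $F$ is convex and $T_j$ is affine,

$$\Phi_j(y)\ge\Phi_j(v)+\langle\nabla\Phi_j(v),y-v\rangle+\tfrac12\|T_j(y)-T_j(v)\|^2. \tag{2.9}$$

In particular,

$$\|T_j(y)-T_j(\hat y_j)\|^2\le2\Delta_j(y). \tag{2.10}$$

We will show that the current frame at level $j$ always has the following property:

$$\Delta_j(v_i)\le K\varepsilon_j\ \text{ for all }i,\qquad \|\xi(y)\|\le K\ \text{ whenever }\Delta_j(y)\le22M\varepsilon_j. \tag{2.11}$$

**Lemma 2.4.** *If (2.11) holds at level $j$, then Step 5 is reached after $O(M^3\log 2M)$ slice solves. At that moment*

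$$\Delta_j(v_i')\le22M\varepsilon_j\ \text{ for all }i,\qquad \|\xi'(y)\|\le1\ \text{ whenever }\Delta_j(y)\le\varepsilon_j. \tag{2.12}$$

*Proof.* We omit the index $j$. Let $v=v_i'$ be a point computed in Step 3. From $w(v_0)=0$, (2.10) and (2.11), we get $\nu\|w(v)\|^2\le4\Delta(v)+4K\varepsilon$. By (2.6),

$$\frac{\|R(v)\|^2}{2\nu}\le\frac{2\Delta(v)+2K\varepsilon}{K^2}\le\tfrac12\Delta(v)+\varepsilon.$$

Insert $y-v=JP(y-v)+w(y)-w(v)$ into (2.9), and use $\langle R,h\rangle+\frac\nu2\|h\|^2\ge-\|R\|^2/(2\nu)$. This gives, for every $y$,

$$\Delta(y)\ge\tfrac12\Delta(v)-\varepsilon+\langle g_i,\xi'(y)-\xi'(v)\rangle. \tag{2.13}$$

We claim that the ellipsoid $(c',B')$ always contains $Z=\{Py:\Delta(y)\le\varepsilon\}$. This is true initially by (2.11). Suppose that $\|g_i\|>8M\varepsilon$ and $\Delta(y)\le\varepsilon$. Since $\|\xi'(v)\|\le1/(4M)$, inequality (2.13) gives $\langle g_i,\xi'(y)\rangle\le\|g_i\|/(2M)$. Hence $-1\le t\le s$ in (2.7), and $Py$ lies in the new ellipsoid. This proves the claim.

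A replacement occurs only if $m\ge1$, and then $s\le1/4$. Completing the square in (2.7) shows that the squared ratio of the new volume to the old is at most

$$\frac{(1+5s^2/4)^m}{1+s}\le e^{5s/8-7s/8}=e^{-1/(8M)}.$$

By (2.11) and convexity, $Z$ contains the simplex with vertices $P(\hat y+(v_i-\hat y)/K)$. Its volume is $|\det B|/((4MK)^m m!)$. The first ellipsoid has volume at most $(2K)^m|\det B|$. There are therefore $O(M^2\log2M)$ replacements, and each execution of Step 3 uses $M$ slice solves.

When the replacements end, $\|g_i\|\le8M\varepsilon$ for all $i$. Taking $y=\hat y$ in (2.13) yields

$$\tfrac12\Delta(v_i')\le\varepsilon+8M\varepsilon\Big(1+\frac1{4M}\Big)\le11M\varepsilon.\qquad\square$$

**Lemma 2.5.** *At every level reached in a pass, (2.11) holds and*

$$\min\Phi_j\le\min F+52M\bar\varepsilon. \tag{2.14}$$

*If level $j$ is accepted, then $\|T_j(\hat y_j)\|^2\le185M\varepsilon_j$.*

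*Proof.* Strong convexity gives $F(\bar z)-\min F\le\varepsilon_0/2$. Also $\min F\le\min\Phi_0\le F(\bar z)$. For the initial frame, $\|v_i-\bar z\|\le\frac14(\varepsilon_0/L)^{1/2}$ and $G\le(L\varepsilon_0)^{1/2}$. Hence

$$\Delta_0(v_i)\le\Big(\frac12+\frac14+\frac3{32}\Big)\varepsilon_0\le\varepsilon_0.$$

Moreover, $\frac{\varepsilon_0}2\|\xi(y)\|^2=\frac L2\|P(y-\bar z)\|^2\le\Delta_0(y)+\frac{\varepsilon_0}2$. So (2.11) holds at level $0$.

Suppose that (2.11) holds up to level $j$. At an accepted level $l$, the new offset vanishes at the new vertices and $\tau_{l+1}\le\tau_l$. By (2.12),

$$\Phi_{l+1}(v_i')\le\Phi_l(v_i')\le\min\Phi_l+22M\varepsilon_l. \tag{2.15}$$

Summation gives

$$\min\Phi_j-\min F\le\frac{\varepsilon_0}2+22M\sum_{l<j}\varepsilon_l.$$

The right side is at most $22M\varepsilon_j$ if $j\le j^*$, and at most $52M\bar\varepsilon$ in all cases. This proves (2.14). From now on, suppose that level $j$ is accepted.

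*The bound on $T_j(\hat y_j)$.* If $j\le j^*$, the preceding estimate gives $\tau_j\|P(\hat y_j-\bar z)\|^2\le44M\varepsilon_j$. If $j>j^*$, then (2.14) and strong convexity of $F$ give

$$\|\hat y_j-\bar z\|\le(\sqrt{104}+1)(M\bar\varepsilon/\lambda)^{1/2}.$$

In that case $\tau_j\bar\varepsilon\le\lambda\varepsilon_j$. So in both cases $\tau_j\|P(\hat y_j-\bar z)\|^2\le126M\varepsilon_j$.

Acceptance and (2.4) give $\nu\|w(v_0')\|^2\le M\varepsilon_j$. By (2.10) and (2.12),

$$\nu\|w(\hat y_j)\|^2\le(\sqrt{44}+1)^2M\varepsilon_j\le59M\varepsilon_j.$$

Adding the two bounds gives $\|T_j(\hat y_j)\|^2\le185M\varepsilon_j$.

*Property (2.11) at level $j+1$.* Applying $w$ to the representation of $y$ in the primed frame shows that

$$\rho(y):=w(y)-w'(y)=\sum_i a_i'(y)\,w(v_i'). \tag{2.16}$$

Let $\|\xi'(y)\|\le K$. Then $\nu\|\rho(y)\|^2\le M\varepsilon_j$ by (2.4) and (2.5). Since $\|w'\|^2\ge\frac12\|w\|^2-\|\rho\|^2$ and $\tau_{j+1}=\tau_j/4$,

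$$\|T_{j+1}(y)\|^2\ge\tfrac14\|T_j(y)\|^2-M\varepsilon_j.$$

By (2.10) and Young's inequality, $\|T_j(y)\|^2\le\frac73\Delta_j(y)+7\|T_j(\hat y_j)\|^2$. Therefore

$$\Phi_{j+1}(y)-\min\Phi_j\ \ge\ \Delta_j(y)-\tfrac38\|T_j(y)\|^2-\tfrac12M\varepsilon_j\ \ge\ \tfrac18\Delta_j(y)-500M\varepsilon_j. \tag{2.17}$$

Now let $\|\xi'(y)\|=K$. Then $\Delta_j(y)>\varepsilon_j$ by (2.12). Applying (2.12) to $\hat y_j$ and to $\hat y_j+\varepsilon_j(y-\hat y_j)/\Delta_j(y)$ gives $\Delta_j(y)\ge(K-1)\varepsilon_j/2$. So the right side of (2.17) exceeds $66M\varepsilon_j$.

The convex set $\{\Phi_{j+1}\le\min\Phi_j+66M\varepsilon_j\}$ thus contains no point with $\|\xi'\|=K$. It contains $v_0'$, where $\xi'=0$, so it lies in $\{\|\xi'\|<K\}$. By (2.15) and $\varepsilon_{j+1}\le2\varepsilon_j$, it also contains $\{\Delta_{j+1}\le22M\varepsilon_{j+1}\}$. This proves the second part of (2.11).

In particular, (2.17) applies to $\hat y_{j+1}$, so $\min\Phi_{j+1}\ge\min\Phi_j-500M\varepsilon_j$. With (2.15) we get $\Delta_{j+1}(v_i')\le522M\varepsilon_j\le K\varepsilon_{j+1}$, which is the first part. $\square$

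**Lemma 2.6.** *Every pass has $O(\log(2ML/\lambda))$ levels. Procedure 2.3 terminates.*

*Proof.* Put $L_j=3L+\nu\operatorname{Lip}(w)^2$, where $w$ is the offset at level $j$. Then $\nabla\Phi_j$ is $L_j$-Lipschitz, $\operatorname{Lip}(T_j)^2\le L_j$, and $L_0\le4L$.

Let level $j$ be accepted. The ball of radius $(\varepsilon_j/L_j)^{1/2}$ about $\hat y_j$ lies in $\{\Delta_j\le\varepsilon_j\}$. Hence (2.12) gives $\|B'^{-1}\|\le(L_j/\varepsilon_j)^{1/2}$. By (2.16) and (2.4),

$$\sqrt\nu\operatorname{Lip}(\rho)\le8M^{3/2}\sqrt\nu\,\omega_j\|B'^{-1}\|\le\frac{8M^2}{\Lambda}\sqrt{L_j}\le10^{-4}\sqrt{L_j}.$$

It follows that $L_{j+1}\le2L_j$, and so $L_j\le2^{j+2}L$ throughout the pass.

Next, (2.10), (2.12) and Lemma 2.5 give

$$\|\nabla F(v_0')\|\le\sqrt{2L_j\Delta_j(v_0')}+\sqrt{L_j}\,\|T_j(v_0')\|\le(2\sqrt{44}+\sqrt{185})\sqrt{ML_j\varepsilon_j}.$$

For $j\ge j^*$ we have $\varepsilon_j=8^{j^*}4^{-j}G^2/\lambda$ and $8^{j^*}\le8(L/\lambda)^{3/2}$. Thus

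$$\|\nabla F(v_0')\|^2=O\big(2^{-j}M(L/\lambda)^{5/2}G^2\big).$$

At an accepted level $v_0'$ violates (2.2), which bounds $j$ as claimed. Each new pass increases $\dim U$ by one, so there are at most $n+1$ passes. $\square$

We turn to the outer iteration. Whenever $\zeta_k>0$, expanding (2.1) and using convexity gives, for every $\bar x\in S$,

$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\|x_{k+1}-x_k\|^2-2\zeta_k\big(f(z_k)-f^*\big). \tag{2.18}$$

The distance to each solution is then nonincreasing. Hence an accumulation point $x^*\in S$ is the limit of the whole sequence, and

$$\|x_k-x^*\|\le2\operatorname{dist}(x_k,S). \tag{2.19}$$

**Theorem 2.7.** *Under (A1) and (A2), the sequences $\{x_k\}$ and $\{z_k\}$ of Algorithm 2.2 converge to the same point $x^*\in S$. With $D=\operatorname{dist}(x_1,S)$,*

$$\|\nabla f(z_k)\|\le5\lambda_kD,\qquad f(z_k)-f^*\le20\lambda_kD^2,\qquad\|x_{k+1}-z_k\|\le2\lambda_kD/L. \tag{2.20}$$

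*Proof.* Let $\hat x$ minimize $F$. Since $G\le\|\nabla F(x_k)\|\le2L\|x_k-\hat x\|$, condition (2.2) gives

$$\|\nabla F(z_k)\|\le\frac{\lambda^2}{3L}\|x_k-\hat x\|,\qquad\|z_k-\hat x\|\le\tfrac13\|x_k-\hat x\|.$$

Therefore $\|x_k-\hat x\|\le\frac32\|x_k-z_k\|$, and

$$\|\nabla f(z_k)-\lambda(x_k-z_k)\|\le\frac{\lambda^2}{2L}\|x_k-z_k\|. \tag{2.21}$$

It follows that $\langle\nabla f(z_k),x_k-z_k\rangle\ge\frac\lambda2\|x_k-z_k\|^2>0$ and $\|\nabla f(z_k)\|\le\frac{3\lambda}2\|x_k-z_k\|$. By (2.1) and (2.18),

$$\|x_k-z_k\|\le3\|x_{k+1}-x_k\|\le3D.$$

This gives the first estimate in (2.20). The second follows from convexity and $\operatorname{dist}(z_k,S)\le4D$. The vector $x_{k+1}-z_k$ is the component of $x_k-z_k$ orthogonal to $\nabla f(z_k)$, so (2.21) gives the third.

By (2.18), $\{x_k\}$ is bounded and $\|x_{k+1}-x_k\|\to0$. Hence $x_k-z_k\to0$. Since $\nabla f(z_k)\to0$, every accumulation point lies in $S$, and convergence follows. $\square$

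## 3. Convergence rate

Let $x^*$ denote the limit of the iterates. We use two further conditions, each only where stated.

**Assumptions**

(A3) There are $c_1,\delta>0$ and $\gamma\in(0,1]$ such that $c_1\operatorname{dist}(x,S)^{1/\gamma}\le\|\nabla f(x)\|$ whenever $\|x-x^*\|\le\delta$.

(A4) There are $\delta_0\in(0,\infty]$ and a symmetric matrix $Q\succeq0$ with $\operatorname{tr}Q\le q\mu$ such that $f(x)+\frac12\langle Qx,x\rangle$ is $\mu$-strongly convex on $\Omega=\{f\le f^*+\delta_0\}$.

For $\gamma=1$, (A3) is the error bound (1.2). Assumption (A4) excludes no function, since it always holds with $Q=\mu I$ and $q=n$. Its role is to measure the degeneracy. Algorithm 2.2 uses none of $c_1,\delta,\gamma,\delta_0,Q,q$.

We first sharpen the theorem of [15] for the original algorithm. This also bounds its cost as a slice solver.

**Proposition 3.1.** *Under (A1) and (A2), Algorithm 2.1 converges to some $x^*\in S$ for all admissible parameters. Suppose that (A3) holds with $\gamma=1$, and put $\ell=(L+r+\sigma)/(\beta(1-\eta))$. Whenever $\|z_k-x^*\|\le\delta$, and hence for all large $k$,*

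$$\operatorname{dist}^2(x_{k+1},S)\le\Big(1-\frac{\sigma^2c_1}{4\ell^2(c_1+2\sigma)}\Big)\operatorname{dist}^2(x_k,S). \tag{3.1}$$

*In particular, $x_k\to x^*$ R-linearly.*

*Proof.* Write $g=\nabla f(x_k)$. By (A1) and (A2), $1/(L+r)\le\theta_k\le1/r$. Step 1 gives $\|d_k\|\ge(1-\eta)\theta_k\|g\|$. Squaring the condition in that step gives

$$-2\theta_k\langle g,d_k\rangle\ge\|d_k\|^2+(1-\eta^2)\theta_k^2\|g\|^2\ge2(1-\eta)\theta_k\|g\|\|d_k\|.$$

So the line search accepts every $\alpha$ with

$$\alpha\|d_k\|\le(1-\eta)\|g\|/(L+\sigma). \tag{3.2}$$

Whether or not it backtracks, we obtain $\|g\|\le\ell\|x_k-z_k\|$. Hence $\|\nabla f(z_k)\|\le2\ell\|x_k-z_k\|$. The line search also gives $\langle\nabla f(z_k),x_k-z_k\rangle\ge\sigma\|x_k-z_k\|^2$. Thus $\zeta_k\ge\sigma/(4\ell^2)$, and (2.18) becomes

$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\frac{\sigma}{4\ell^2}\Big[\sigma\|x_k-z_k\|^2+2\big(f(z_k)-f^*\big)\Big]. \tag{3.3}$$

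In particular $x_k-z_k\to0$ and $\nabla f(x_k)\to0$, which proves convergence.

We next derive quadratic growth from the error bound by a standard argument (compare [5]). Let $\|z-x^*\|\le\delta$, and let $\hat z$ minimize $f+\frac{c_1}2\|\cdot-z\|^2$. The proximal map is nonexpansive, so $\|\hat z-x^*\|\le\delta$. Since $\nabla f(\hat z)=c_1(z-\hat z)$, (A3) gives $\operatorname{dist}(\hat z,S)\le\|z-\hat z\|$. Hence

$$f(z)-f^*\ge\langle\nabla f(\hat z),z-\hat z\rangle=c_1\|z-\hat z\|^2\ge\tfrac{c_1}4\operatorname{dist}^2(z,S).$$

The bracket in (3.3) is therefore at least

$$\sigma\|x_k-z_k\|^2+\tfrac{c_1}2\operatorname{dist}^2(z_k,S)\ge\frac{\sigma c_1}{c_1+2\sigma}\operatorname{dist}^2(x_k,S).$$

Taking $\bar x$ nearest to $x_k$ proves (3.1), and (2.19) gives the last assertion. $\square$

For fixed $L$ and fixed parameters, the decrement in (3.1) has order $c_1$ as $c_1\to0$, compared with $c_1^4$ in [15]. This order is optimal for Algorithm 2.1. Indeed, the algorithm always satisfies

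$$\|x_{k+1}-x_k\|\le\|z_k-x_k\|\le2\|\nabla f(x_k)\|/r, \tag{3.4}$$

so $|x_{k+1}|\ge(1-2c_1/r)|x_k|$ for $f(x)=c_1x^2/2$.

We return to Algorithm 2.2 and bound the number of directions it collects.

**Lemma 3.2.** *Under (A1), (A2) and (A4), there is an index $k_0$ such that $\dim U\le2q$ throughout every iteration $k\ge k_0$. The index depends only on $q$ and $LD^2/\delta_0$. If $\delta_0=\infty$, one can take $k_0=1$.*

*Proof.* Suppose that a pass with $m\le2q$ ends at level $j$ by adding $w(v)$, where $v=v_i'$. By (2.12) and (2.11), $\|\xi(v)\|\le K$. Let $a_l^\pm$ be the positive and negative parts of $a_l(v)$, and put

$$A=\sum_l a_l^+=1+\sum_l a_l^-.$$

Then $A\le\Lambda$ by (2.5). Consider the convex combinations

$$y^-=\frac1A\Big(v+\sum_l a_l^-v_l\Big),\qquad y^+=\frac1A\sum_l a_l^+v_l.$$

They satisfy $y^--y^+=w(v)/A$ and $\Delta_j(y^\pm)\le K\varepsilon_j$. Since $\Delta_j\ge0$ and $\Phi_j-f$ is convex,

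$$\frac{f(y^+)+f(y^-)}2-f\Big(\frac{y^++y^-}2\Big)\le K\varepsilon_j. \tag{3.5}$$

We check that $y^\pm\in\Omega$ for large $k$. By (2.14) and $\min F\le f^*+\lambda_kD^2/2$,

$$f(y^\pm)\le\Phi_j(y^\pm)\le f^*+\lambda_kD^2/2+2K\bar\varepsilon.$$

For $k\ge2$, (2.20) gives $G\le\|\nabla F(z_{k-1})\|\le7\lambda_{k-1}D$. Since $\lambda_k/L=(\lambda_{k-1}/L)^{5/4}$, (2.3) yields

$$\bar\varepsilon\le98LD^2(\lambda_{k-1}/L)^{1/8}\longrightarrow0.$$

Also $K\le10^4(2q+1)$. Hence $y^\pm\in\Omega$ for all $k\ge k_0$, with $k_0$ as in the statement.

Put $b=w(v)/\|w(v)\|$. By (A4), the left side of (3.5) is at least $(\mu-\langle Qb,b\rangle)\|w(v)\|^2/(8A^2)$. Since $\|w(v)\|>\omega_j$,

$$\mu-\langle Qb,b\rangle\le\frac{8K\Lambda^2\varepsilon_j}{\omega_j^2}=\frac\mu2.$$

The directions added in one iteration are orthonormal, and the same estimate holds for those added in the earlier passes. Thus $(m+1)\mu/2\le\operatorname{tr}Q\le q\mu$, that is, $m+1\le2q$. Induction from $m=0$ completes the proof. $\square$

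We can now prove the main result. Iterations of Algorithm 2.2 differ in cost, so we measure the rate by gradient evaluations, including all those made inside the procedure. Let $k(t)$ be the last iteration completed within $t$ evaluations.

**Theorem 3.3.** *Let (A1), (A2) and (A4) hold; the last is automatic with $q=n$. Put $\kappa=L/\mu$ and*

$$W=C\,(q+1)^{5+10p}\,\kappa^{p}\log(2\kappa).$$

*Here $p=1/2$ if the slice solver is Nesterov's method, and $p=1$ if it is Algorithm 2.1. The constant $C$ is absolute in the first case and depends only on $\beta,\eta$ in the second. Then Algorithm 2.2 has the following properties.*

*(i) There is a finite $t_0$, equal to $0$ if $\delta_0=\infty$, such that whenever $k(t)\ge1$,*

$$\|\nabla f(z_{k(t)})\|\le5LD\,e^{-(t-t_0)/W},\qquad f(z_{k(t)})-f^*\le20LD^2e^{-(t-t_0)/W}.$$

*(ii) If (A3) also holds, with any $\gamma\in(0,1]$, then*

$$\|x_{k(t)+1}-x^*\|=O\big(e^{-\gamma t/W}\big).$$

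*(iii) From iteration $k_0$ on, the algorithm stores $O(q+1)$ vectors of length $n$.*

*Proof.* Each slice problem is $\nu$-strongly convex with $3L$-Lipschitz gradient, and satisfies (1.2) globally with $c_1=\nu$.

For Algorithm 2.1 with $r=\sigma=L$, (3.2) bounds the number of evaluations per iteration in terms of $\beta,\eta$. By (3.1), each iteration multiplies the squared distance to the slice minimizer by at most $1-c\nu/L$, with $c=c(\beta,\eta)>0$.

For Nesterov's method, the objective error after $i$ steps is at most $3L\exp(-i\sqrt{\nu/(3L)})$ times the squared initial distance [11, Section 2.2].

In either case, (2.8) is reached within

$$O\big((L/\nu)^p\log(LK/\nu)\big)=O\big((M^{10}\kappa)^p\log(2M\kappa)\big)$$

evaluations. This bound is independent of $\lambda$ and $\varepsilon_j$.

Let $k\ge k_0$. By Lemma 3.2, iteration $k$ has at most $2q+1$ passes, each with $M\le2q+1$. By Lemmas 2.4–2.6, each pass uses $O(M^3\log(2M)\log(2ML/\lambda_k))$ slice solves. Since $\log^3(2M)=O(M)$, the iteration uses

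$$O\big((q+1)^{5+10p}\kappa^p\log(2\kappa)\,(5/4)^k\big)$$

evaluations.

Let $t_0$ be the cost of the iterations before $k_0$. Summing the geometric series, we can choose $C$ so that, for every $k\ge1$, the first $k+1$ iterations cost at most $t_0+W\log(L/\lambda_k)$. For $k=k(t)$ this cost exceeds $t$. Hence

$$\lambda_{k(t)}\le L\,e^{-(t-t_0)/W}. \tag{3.6}$$

Part (i) follows from (2.20).

Under (A3), we have $\|z_k-x^*\|\le\delta$ for large $k$. Then (2.19) and (2.20) give

$$\|x_{k+1}-x^*\|\le2\big(5\lambda_kD/c_1\big)^\gamma+4\lambda_kD/L.$$

With (3.6), this proves (ii).

The procedure stores a basis of $U$, two frames, the vectors $g_i$ and a bounded number of other vectors. So (iii) follows from Lemma 3.2. $\square$

*Remark 3.4.* If (A4) holds globally, part (i) gives complexity $O(W\log(LD^2/\varepsilon))$ for $0<\varepsilon\le LD^2/2$, with no dependence on $n$. Some dependence on $q$ is necessary in such a bound, because the class of all smooth convex functions admits no dimension-free linear rate [10]. With Nesterov's solver, the dependence on $\kappa$ is optimal up to the logarithm, already for $q=0$ [10, 11]. If (A4) is only local, then $t_0$ and the storage before iteration $k_0$ may depend on $n$.

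## 4. Examples

The following examples show how $q$ can be estimated. We report no numerical experiments.

**Example 4.1 (singular Hessians).** Let (A1) and (A2) hold, let $S$ be bounded, and let $f$ be $C^2$ near $S$.

The kernel $N$ of the Hessian is the same at all solutions. To see this, let $x,x'\in S$ and $\nabla^2f(x)b=0$. For fixed $a\in(0,1)$, convexity gives

$$0\le f\big(ax+(1-a)x'+sb\big)-f^*\le a\big(f(x+sb/a)-f^*\big)=o(s^2).$$

So $b$ lies in the kernel at $ax+(1-a)x'$. Letting $a\to0$ shows that it lies in the kernel at $x'$.

By compactness, the positive eigenvalues of the Hessian are bounded away from zero on $S$. Let $2\mu$ be a lower bound for them, and put $Q=2\mu P_N$, where $P_N$ is the orthogonal projector onto $N$. Then $\nabla^2f+Q\succeq2\mu I$ on $S$. Hence $\nabla^2f+Q\succeq\mu I$ on a neighborhood of $S$, and this neighborhood contains a sublevel set $\Omega$.

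Thus (A4) holds with $q=2\dim N$, and Theorem 3.3(i) applies however flat $f$ is along $N$. If $f$ is also real analytic near $S$, the Łojasiewicz inequality gives (A3) for some $\gamma$, and the iterates converge R-linearly too.

**Example 4.2 (failure of the original method).** Let $b$ be a unit vector, and let

$$f(x)=\tfrac12\|x-\langle b,x\rangle b\|^2+\varphi(\langle b,x\rangle),$$

where $\varphi$ is convex with $1$-Lipschitz derivative. Suppose that near zero $\varphi(s)$ equals $s^6$ or $e^{-1/s^2}$. Both (1.2) and fourth-order growth fail.

Start Algorithm 2.1 at a sufficiently small nonzero multiple of $b$, with unperturbed directions. The iterates stay on this line, and (3.4) gives $\|x_{k+1}\|/\|x_k\|\to1$. So no choice of its parameters gives R-linear convergence from all starting points.

On the other hand, (A4) holds globally with $\mu=L=1$, $Q=bb^T$ and $q=1$. Algorithm 2.2 reaches $f\le\varepsilon$ within $O(\log(D^2/\varepsilon))$ evaluations, in every dimension and without knowing $b$.

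**Example 4.3 (partial strong convexity).** Let (A1) and (A2) hold, and let $f$ be $2\mu$-strongly convex on every translate of a subspace $V$ of codimension $q_0$. Suppose first that $f$ is $C^2$, and write $H=\nabla^2f(x)$. For $a\in V$ and $b\in V^\perp$,

$$\langle H(a+b),a+b\rangle\ge\tfrac12\langle Ha,a\rangle-\langle Hb,b\rangle\ge\mu\|a\|^2-L\|b\|^2.$$

Hence (A4) holds globally with $Q=(L+\mu)P_{V^\perp}$ and $q=2\kappa q_0$. Mollification extends this to functions that are not $C^2$. Theorem 3.3 therefore gives a dimension-free bound with a single logarithm of the accuracy, even when $V$ is unknown. The bound in [7] requires $V$ to be known, but has better dependence on $q_0$ and $\kappa$.

## 5. Conclusion

For convex functions with Lipschitz gradient, a projection method can reduce function values and gradient norms R-linearly without any error bound. Its asymptotic rate and storage are governed by the degeneracy $q$ and the ratio $L/\mu$. A Hölderian error bound of any order gives R-linear convergence of the iterates. For the unmodified method of Yu and Gan, the restriction on $r$ is unnecessary, whereas the error bound cannot simply be omitted.

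The constants in Algorithm 2.2 are very large, and we make no claim of practical efficiency. The best possible dependence on $q$ remains open.
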